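# Polynomial Bounds and Degree Tails of General VASS MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A VASS MDP is a finite Markov decision process whose transitions update integer counters. It terminates when a counter becomes negative. Ajdarów showed that, from initial counter values $n$ and with probability tending to $1$, its termination time either can be made at least $2^{n^{1/2-\varepsilon}}$ or stays below every superpolynomial function. The second alternative gives a polynomial bound for DAG-like VASS MDPs, but not in general. We classify the general case. Let $\tau(k)$ be the upper limit, as $n\to\infty$, of the best probability of making at least $n^k$ steps. As $k\to\infty$, exactly one of the following holds: $\tau(k)$ is eventually zero; $\tau(k)=\exp(-\Theta(k^{1/j}))$ for an integer $j\ge1$; $\tau(k)=k^{-\Theta(1)}$; or some strategy makes $2^{\Omega(n)}$ steps with probability tending to $1$. The case is decidable in polynomial time. In particular, so is the existence of a polynomial upper asymptotic estimate of termination time. The integer $j$ is computable, but computing it is NP-hard. Counter and transition complexity admit the same computable classification, without the polynomial time bound and with probability only bounded away from zero in the last case.

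## 1 Introduction

**Probabilistic Programs & VASS:** A vector addition system with states (VASS) is a finite graph whose edges add integer vectors to a tuple of counters. Replacing the tests of an integer program by non-deterministic choice often gives a VASS that over-approximates the program. If the program also tosses coins, the abstraction is a VASS MDP.

**Termination Complexity:** The expected running time of such a model can be infinite even when most runs are short. Ajdarów and Kučera [4] therefore introduced *asymptotic estimates*, which are bounds that hold with probability tending to $1$ as the input size $n$ grows.

Ajdarów [1] proved a dichotomy for termination time, decidable in polynomial time. Either $2^{\sqrt n}$ is a lower asymptotic estimate, or every superpolynomial function is an upper one. In the second case some polynomial is an upper estimate, provided that the maximal end components (MECs) are arranged acyclically. Such VASS MDPs are called DAG-like. An example in [1] shows that this proviso cannot be dropped.

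**Our Setting:** We allow arbitrary VASS MDPs. The dichotomy then leaves two questions. Can one decide whether a polynomial upper estimate exists? If none exists, how fast must the degree of a polynomial bound grow as its probability of failure decreases?

**Example 1.** Consider the following program.

```
input n;  x[0], ..., x[j] := n;
while rand() < 1/2:
    for i = 1, ..., j:  x[i] := x[i] * x[i-1];
while x[j] > 0:  x[j]--;
```

After $r$ passes through the first loop, $x[j]=n^{\binom{r+j}{j}}$. So for large $n$ the program makes $n^k$ steps with probability $\exp(-\Theta(k^{1/j}))$. If the loop squares $x[j]$ instead, this probability is $k^{-\Theta(1)}$. Section 7 realizes these behaviours by VASS MDPs. The dichotomy of [1] puts all of them in the same class as a program with linear running time.

**Our Contribution:** We show that Example 1 exhibits every behaviour between polynomial and exponential (Theorem 2). For every VASS MDP, the limiting probability of making $n^k$ steps is one of the following:

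- zero for all large $k$;
- $\exp(-\Theta(k^{1/j}))$ for a computable integer $j\geq1$;
- $k^{-\Theta(1)}$;
- one for all $k$, in which case $2^n$ is a lower asymptotic estimate.

The case is decidable in polynomial time. This answers both questions for termination time. Determining $j$ is NP-hard, and for counter complexity the existence of a polynomial upper estimate is coNP-complete (Theorem 3). The rate $2^n$ in the last case, left open in [1], is a by-product.

The main step is an analysis of a single MEC whose counters have three different magnitudes. We show a gap: one visit multiplies the large counters either by at most a polynomial in the small ones, or by at least a fixed power of the medium ones.

**Related Work:** For VASS, Leroux [9] proved the gap between polynomial and exponential complexity, and Zuleger [11] computed the exact degree in the strongly connected case. Kučera, Leroux and Velan [8] classified faster growth. Without strong connectivity the degree is NP-hard to compute [3], and our hardness proof adapts the idea of that reduction.

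For DAG-like VASS MDPs, linearity is decidable in polynomial time, both for expected termination time [6] and for asymptotic estimates [4]. The latter paper identifies repeated visits to a MEC as the obstacle in the general case. For strongly connected VASS MDPs, Ajdarów [2] computes the exact degree when all counters start at $n$. The two middle cases above do not arise there.

Several of our tools come from these papers. Multi-components and their dual ranking functions are from [4, 1], and cancelling random fluctuations by other multi-components is from [1, 2]. Constraining counters of different magnitudes on nested components goes back to [11] and is also used in [2]. Iteration with geometrically growing multiplicities is from [9]. Our treatment of loops is similar in spirit to the growth analysis of Ben-Amram, Jones and Kristiansen [5], applied to degrees instead of values. We prove the versions that we need.

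## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The notation $\tilde O$ hides factors polylogarithmic in $n$, and $o(\cdot)$ refers to $n\to\infty$ with all other parameters fixed.

### 2.1 VASS Markov Decision Processes

A *VASS MDP* $\mathcal A$ has a finite set $D$ of counters, a finite set $Q$ of states, and a finite set $T\subseteq Q\times\mathbb Z^D\times Q$ of transitions. Every state has an outgoing transition and is either *non-deterministic* or *probabilistic*. The transitions leaving a probabilistic state have positive rational probabilities $\Pr(t)$ that sum to $1$. Numbers are written in binary. We denote the update of $t$ by $\mathbf u_t$ and fix $u\ge1$ with $|\mathbf u_t|\le u$ for all $t$. The *effect* of a path is the sum of its updates.

A *configuration* $p\mathbf v$ consists of a state and a vector in $\mathbb Z^D$. It is *terminal* if some counter is negative. In $p\vec n$ all counters equal $n$. A *strategy* $\sigma$ chooses transitions in non-deterministic states, depending on the history and possibly at random. It induces a measure $\mathbb P^\sigma_{p\mathbf v}$ on computations. We let strategies remember private coin tosses, since conditioning on the history gives an ordinary strategy with the same measure.

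An *end component* (EC) is a non-empty, strongly connected set of transitions that contains all outgoing transitions of its probabilistic states. The *MECs of* $R\subseteq T$ are the maximal ECs contained in $R$. They are state-disjoint. A computation *stays in* $R$ while it uses only transitions of $R$.

We use the following standard fact. There is a constant $C$ such that, for every $R$ and every strategy,
$$\mathbb P[\text{more than } r \text{ steps are made outside the MECs of } R \text{ while staying in } R]\le Ce^{-r/C}.\tag{1}$$
Indeed, contracting the MECs of $R$ leaves no EC. So with probability bounded away from zero, the count stops within its next $|Q|$ increments.

An unqualified MEC is a MEC of $T$, and a step outside all MECs is *transient*. An *SCC* is a strongly connected component of the state graph. Thus $\mathcal A$ is DAG-like iff no SCC contains two MECs.

### 2.2 Asymptotic Estimates and Degree Tails

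The *termination complexity* $\mathcal L$ is the number of steps until the first terminal configuration. The *counter complexity* $\mathcal C[c]$ is the supremum of counter $c$ before that time, and the *transition complexity* $\mathcal T[t]$ is the number of uses of $t$. Let $\mathcal F$ be one of these.

As in [1], $f$ is an *upper asymptotic estimate* of $\mathcal F$ if $\mathbb P^\sigma_{p\vec n}[\mathcal F\ge f(n^{1+\varepsilon})]\to0$ for all $\varepsilon>0$, $p$ and $\sigma$. It is a *lower asymptotic estimate* if, for every $\varepsilon>0$, some $p$ and $\sigma$ satisfy $\mathbb P^\sigma_{p\vec n}[\mathcal F\ge f(n^{1-\varepsilon})]\to1$.

We define the *degree tails* of $\mathcal F$ by
$$\tau^+(k)=\limsup_{n\to\infty}\ \sup_{p,\sigma}\mathbb P^\sigma_{p\vec n}[\mathcal F\ge n^k],\qquad \tau^-(k)=\liminf_{n\to\infty}\ \sup_{p,\sigma}\mathbb P^\sigma_{p\vec n}[\mathcal F\ge n^k].$$
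A strategy can read $n$ from the initial configuration, so strategies for different $n$ merge into one. Hence $\mathcal F$ has a polynomial upper asymptotic estimate iff $\tau^+(k)=0$ for some $k$.

## 3 Polynomiality of General VASS MDPs

**Theorem 2.** *Let $\mathcal A$ be a VASS MDP with $d$ counters and $w$ MECs, and let $\mathcal F\in\{\mathcal L,\mathcal C[c],\mathcal T[t]\}$. Exactly one of the following holds, where the asymptotics in cases 2 and 3 are for $k\to\infty$.*

1. *$\tau^\pm(k)=0$ for all large $k$. That is, $\mathcal F$ has a polynomial upper asymptotic estimate.*
2. *$\tau^\pm(k)=\exp(-\Theta(k^{1/j}))$ for an integer $j$ with $1\le j\le wd$.*
3. *$\tau^\pm(k)=k^{-\Theta(1)}$.*
4. *There are $\varepsilon>0$, $p$ and $\sigma$ with $\mathbb P^\sigma_{p\vec n}[\mathcal F\ge2^{\varepsilon n}]\ge\varepsilon$ for all large $n$. If $\mathcal F=\mathcal L$, the probability can be made $1-2^{-\Omega(n)}$, so $2^n$ is a lower asymptotic estimate.*

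*The case and the integer $j$ are computable. For $\mathcal F=\mathcal L$, the case is decidable in polynomial time.*

**Theorem 3.** *Case 3, and case 2 with every $j\ge1$, occur for $\mathcal L$. For every fixed $j_0\ge2$, it is NP-complete to decide whether $\mathcal L$ is in case 2 with $j\ge j_0$. It is coNP-complete to decide whether $\mathcal C[c]$ is in case 1.*

Theorem 2 can be read in terms of the *failure-time* of [1], the least bound on $\mathcal F$ that holds with probability at least $1-\delta$ for all states and strategies. For small $\delta$ and $n\ge n_0(\delta)$, this bound is
$$n^{O(1)},\qquad n^{\Theta(\log^j(1/\delta))},\qquad n^{\delta^{-\Theta(1)}}$$
in cases 1, 2 and 3 respectively, with constants independent of $\delta$.

**Remark 4.** The dichotomy of [1] is stated for all three measures, but for $\mathcal C[c]$ the probability in case 4 cannot in general tend to $1$. Take a state with a loop $+x$ and a transition to a fair coin. The coin leads to one of two states, whose only transitions are the loops $(-x,+c)$ and $-x$ respectively. A strategy can make $\mathcal C[c]$ exceed any given bound with probability $1/2$. Yet $\mathcal C[c]\le2n$ always has probability at least $1/2$.

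To measure $\mathcal L$ or $\mathcal T[t]$, add a counter incremented by every transition, or by $t$ alone. So from now on $\mathcal F=\mathcal C[c]$ and $|D|\le d+1$.

By (1), making $r$ transient steps has probability $e^{-\Omega(r)}$, while $r$ prescribed transient steps succeed with probability $e^{-O(r)}$. It therefore suffices to find the degree that $c$ can reach with $r$ transient steps. We show that this degree is $\Theta(r^j)$, $2^{\Theta(r)}$, or infinite. Sections 4 and 5 treat one visit to a MEC, and Section 6 combines the visits.

## 4 Upper Bounds in a Single MEC

### 4.1 Multi-components and Balanced End Components

A *multi-component* is a vector $\mathbf x\in\mathbb R_{\ge0}^T$ whose inflow equals its outflow at every state, and whose outflow at each probabilistic state is split according to $\Pr$. Its effect is $\Delta(\mathbf x)=\sum_t\mathbf x(t)\mathbf u_t$. We write $\Delta_W$ for the effect restricted to $W\subseteq D$, and $\mathbf x_B$ for the restriction of $\mathbf x$ to $B\subseteq T$. The support of a multi-component is a union of state-disjoint ECs, and every EC is such a support.

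A *potential over* $W$ is a function $\varphi(q\mathbf v)=\mathbf b(q)+\lambda\cdot\mathbf v$, where $\lambda$ is supported in $W$ and may have entries of either sign. Let $\varphi(t)$ be its change along $t$. The *drift* of $\varphi$ at $t$ is $\varphi(t)$ if the source of $t$ is non-deterministic. Otherwise it is the expected change of $\varphi$ in one step from that source.

An EC $B$ is *$W$-balanced* if every potential over $W$ with non-positive drift throughout $B$ satisfies $\varphi(t)=0$ for all $t\in B$. Let $\mathrm{Bal}_W(R)$ be the union of all $W$-balanced ECs contained in $R$.

**Lemma 5.** *The set $\mathrm{Bal}_W(R)$ is computable in polynomial time, and its MECs are $W$-balanced. Moreover, there is a constant $e_0\ge1$ such that the following holds for all $N\ge1$, all initial configurations and all strategies. While the computation stays in $R$ and keeps the counters of $W$ in $[0,N]$, it makes at most $e_0N^{e_0}$ steps outside $\mathrm{Bal}_W(R)$ in expectation.*

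The reason is that a supermartingale with range $O(N)$ can make only $O(N^2)$ jumps of a fixed size in expectation. The proof is in Appendix A.1.

### 4.2 Pseudo-Algorithm

Let $B$ be a MEC, let $S\subseteq P\subseteq D$, and let $X\subseteq D\setminus P$. Think of $S$ as the small counters, $P\setminus S$ as the medium ones and $X$ as the large ones. The remaining counters will be so large that they impose no constraint. We compute a set $\mathrm{Slow}(B,S,P,X)\subseteq X$.

Put $R_1=\mathrm{Bal}_S(B)$ and $R_2=\mathrm{Bal}_P(B)$, so that $R_2\subseteq R_1$. We maintain sets $R_3\subseteq R_2$ and $Z\subseteq X$, initially $R_3=R_2$ and $Z=\emptyset$. Throughout, $B_i$ ranges over the MECs of $R_i$. Consider the following constraints on a multi-component $\mathbf x$ supported in $R_3$:
$$\Delta_Z(\mathbf x_{B_1})=0,\quad \Delta_P(\mathbf x_{B_2})=0,\quad \Delta_S(\mathbf x_{B_3})=0\quad\text{for all }B_1,B_2,B_3;\qquad \Delta_{X\setminus Z}(\mathbf x)\ge0.\tag{I}$$

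Solutions are closed under addition. So linear programming finds a *maximal* solution $\mathbf x$, which makes strict every inequality that is strict in some solution, including the inequalities $\mathbf x(t)\ge0$. Update
$$Z:=\{c\in X\mid\Delta(\mathbf x)(c)=0\},\qquad R_3:=\mathrm{Bal}_S(\operatorname{supp}\mathbf x),$$
and repeat until nothing changes. The final $Z$ is $\mathrm{Slow}(B,S,P,X)$.

The set $Z$ only grows and $R_3$ only shrinks, so this takes polynomial time. At the end, the following holds.

> $(*)$ System (I) has a solution with support $R_3$ and positive effect on every counter of $X\setminus Z$. Every $B_1$ and $B_3$ is $S$-balanced, and every $B_2$ is $P$-balanced.

**Lemma 6.** *There is a constant $e_1$ with the following property. Let $1\le s\le N$, $m\ge1$ and $h\ge2$, and suppose that the counters of $\mathrm{Slow}(B,S,P,X)$ are initially at most $m$. Under every strategy, with probability at least $1-e_1/h$, they remain at most*
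$$(hs)^{e_1}(m+N^{e_1})$$
*as long as the computation stays in $B$, has not terminated, and keeps the counters of $S$ at most $s$ and those of $P$ at most $N$.*

The bound is linear in $m$, and the coefficient of $m$ does not depend on $N$.

*Proof.* All bounds below concern the prefix described in the statement. By Lemma 5 and Markov's inequality, with probability $1-O(1/h)$ it has at most $hs^{e_0}$ steps outside $R_1$ and at most $hN^{e_0}$ steps outside $R_2$.

We maintain the following invariant along the algorithm. With probability $1-O(1/h)$, the counters of the current $Z$ and the number of steps outside the current $R_3$ are at most $H$. Initially $H=m+hN^{e_0+1}$. We show that one iteration multiplies $H$ by at most $h^3s^{2e_0}$. This suffices, as there are at most $|T|+|D|+1$ iterations.

We use strict complementarity [10]. Given a system $y\ge0$, $Ey=0$, $Fy\ge0$, there are $a\ge0$ and $z$ such that $g=F^\top a+E^\top z\le0$ and:

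- $a_i>0$ exactly when $(Fy)_i=0$ in all solutions;
- $g_l<0$ exactly when $y_l=0$ in all solutions.

Apply this to (I), with one variable for each non-deterministic transition and each probabilistic state of $R_3$. Let $\mathbf x$ be the maximal solution and $Z'$ the updated set. We obtain $\mathbf a\ge0$ with support $Z'\setminus Z$, a function $\mathbf b$ on states, and vectors $\lambda_{B_1}\in\mathbb R^Z$, $\mu_{B_2}\in\mathbb R^P$ and $\nu_{B_3}\in\mathbb R^S$.

Put $\lambda_q=\lambda_{B_1}$ if $q$ is a state of $B_1$, and $\lambda_q=0$ if there is no such $B_1$. Define $\mu_q$ and $\nu_q$ likewise. The dual inequalities say that
$$\Phi(q\mathbf v)=\mathbf b(q)+(\mathbf a+\lambda_q+\mu_q+\nu_q)\cdot\mathbf v$$
has non-positive drift on $R_3$ and negative drift on $R_3\setminus\operatorname{supp}\mathbf x$.

Stop the computation as soon as the prefix ends or one of the bounds obtained so far fails. Up to that time, a step changes $\Phi$ by $O(s)$ if it is in $R_2\setminus R_3$, by $O(N)$ if it is in $R_1\setminus R_2$, and by $O(H)$ if it is outside $R_1$. The total absolute change caused by steps outside $R_3$ is therefore
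$$O(Hs+hN^{e_0+1}+hs^{e_0}H)=O(hs^{e_0}H).$$

Let $\Psi$ be the sum of the changes of $\Phi$ over the steps in $R_3$. A probabilistic state has all or none of its transitions in $R_3$, so $\Psi$ is a supermartingale. Initially $|\Phi|=O(H)$, and always $\Phi\ge\mathbf a\cdot\mathbf v-O(H)$. Since no counter is below $-u$, we get $\Psi+H_1\ge\max(0,\mathbf a\cdot\mathbf v)$ for some $H_1=O(hs^{e_0}H)$.

By the maximal inequality for non-negative supermartingales, the counters of $Z'\setminus Z$ stay below $h^2s^{e_0}H$ with probability $1-O(1/h)$. By the negative drift, the expected number of steps in $R_3\setminus\operatorname{supp}\mathbf x$ is $O(H_1)$. So with probability $1-O(1/h)$, the steps outside $\operatorname{supp}\mathbf x$ cut the prefix into at most $3h^2s^{e_0}H$ segments.

Apply Lemma 5 with $W=S$ and $R=\operatorname{supp}\mathbf x$ at the start of each of the first $3h^2s^{e_0}H$ segments. Together they contain $O(h^2s^{2e_0}H)$ steps outside the updated $R_3$ in expectation. Markov's inequality gives the new invariant. ∎

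## 5 Lower Bounds in a Single MEC

We now show that the counters of $X\setminus\mathrm{Slow}(B,S,P,X)$ can be multiplied by a fixed power of the medium counters. The small counters may be only linear in $n$, while the medium ones have arbitrarily high degree. So we cannot afford a systematic error of relative size $n^{-O(1)}$ when keeping the small counters under control. We first remove that error.

### 5.1 Iterating Multi-Components

A *move* in an EC $B$ is a strategy with a stopping rule. It stays in $B$, leads almost surely from one given state to another, and its length has a finite exponential moment. Uniformly random choices give a move between any two states of $B$.

**Lemma 7.** *Let $B$ be a $W$-balanced EC and $p$ a state of $B$.*

- *(a) Every path in $B$ extends to a closed walk in $B$ with effect $0$ on $W$.*
- *(b) For every path in $B$, some move in $B$ has the same endpoints and almost surely the same effect on $W$.*
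- *(c) Let $\mathbf x$ be a multi-component with support $B$ and $\Delta_W(\mathbf x)=0$. Some move in $B$ from $p$ to $p$ has effect $0$ on $W$ almost surely, and expected effect exactly $\Delta(\mathbf x)$.*

We call the move in (c) an *iteration* of $\mathbf x$. A drift argument returns the counters of $W$ to their exact initial values, and convexity removes the resulting bias on the other counters. The proof is in Appendix A.2.

### 5.2 Witness Strategies

The next two lemmas concern effects of paths. Non-termination is checked when they are applied.

**Lemma 8.** *Let $Z=\mathrm{Slow}(B,S,P,X)$. Fix reals $1\le\beta\le\gamma$ and $0<\theta\le\beta/10$. From every state of $B$, some strategy produces with probability $1-o(1)$ a path in $B$ such that:*

- *its length is $\tilde O(n^{\gamma+\theta})$, and its effect on each counter of $X\setminus Z$ is at least $n^{\gamma+\theta}/2$;*
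- *every prefix decreases the counters of $S$ by at most $\tilde O(1)$, those of $P$ by at most $o(n^\beta)$, and those of $X$ by at most $o(n^\gamma)$.*

*Proof.* Assume $Z\ne X$, as otherwise the empty path works. Take $\mathbf x$ from $(*)$, scaled so that $\Delta(\mathbf x)\ge1$ on $X\setminus Z$. Choose a base state in every $B_1$, $B_2$ and $B_3$. Using Lemma 7, fix the following finite family of moves:

- an iteration of each $\mathbf x_{B_3}$, with effect $0$ on $S$;
- for $B_3\subseteq B_2$, moves in $B_2$ from the base of $B_2$ to that of $B_3$ and back, with opposite effects on $P$;
- for $B_2\subseteq B_1$, such moves in $B_1$, with opposite effects on $S$;
- moves in $B$ between any two states;
- the *correcting moves* of each $B_2$, defined next.

Consider the closed walks in $B_2$ at its base that have effect $0$ on $S$. By Lemma 7(a), their effects on $P$ form a subgroup of $\mathbb Z^P$. Choose a basis of it, and realize each basis vector and its negative by a move, using Lemma 7(b). Any element $\mathbf w$ of the subgroup can be cancelled by $O(|\mathbf w|)$ of these correcting moves, each with effect $0$ on $S$.

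Put $N=n^\beta$, $m=n^\gamma$ and $M=n^{\gamma+\theta}\le mN^{1/10}$. Let $L=\lceil N^{1/2}\rceil$ and $K=\lceil mN^{-3/4}\rceil$, so that $KL=\Theta(mN^{-1/4})$.

The strategy gives up if a move is longer than $\log^2n$. It also gives up if the effect of a batch of $L$ iterations deviates from its mean by more than $\sqrt L\log^2n$. By the exponential moments and Bernstein's inequality, each such event has probability $e^{-\Omega(\log^2n)}$. Only polynomially many moves will be made, so the strategy gives up with probability $o(1)$. Assume that it does not.

**Blocks.** A block of $B_2$ starts at its base. For each $B_3\subseteq B_2$, it goes to $B_3$, makes $L$ iterations and returns. By (I), the effect so far is $0$ on $S$ and $\tilde O(\sqrt L)$ on $P$. The block ends by cancelling the effect on $P$ with correcting moves. It has length $\tilde O(L)$ and effect $L\Delta(\mathbf x_{B_2})+\tilde O(\sqrt L)$. Its effect on $P$ is exactly $0$.

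**Rounds.** A round of $B_1$ starts at its base. For each $B_2\subseteq B_1$, it goes to $B_2$, makes $K$ blocks and returns. It has length $\tilde O(KL)$ and effect
$$KL\,\Delta(\mathbf x_{B_1})+\tilde O(K\sqrt L).\tag{2}$$
Its effect is $0$ on $S$ and $\tilde O(1)$ on $P$.

**Phases.** Let $A=1+\sum_{B_1}|\Delta(\mathbf x_{B_1})|$. Phase $i$ visits each $B_1$ and makes $\rho_i$ rounds there, where
$$\rho_i=1+\lfloor\Sigma_{i-1}/A\rfloor,\qquad \Sigma_i=\rho_1+\dots+\rho_i.$$
The strategy stops once $\Sigma_iKL\ge M$.

There are $O(\log n)$ phases and $O(M/(KL))=O(N^{0.35})$ rounds, so the total length is $\tilde O(M)$. The error terms in (2) sum to $\tilde O(M/\sqrt L)=o(m)$. An unfinished round contributes $\tilde O(KL)=o(m)$, and the moves between different $B_1$ contribute $\tilde O(1)$. At any time in phase $i$, the accumulated effect is therefore:

- $\tilde O(1)$ on $S$;
- $\tilde O(N^{0.35}+L)=o(N)$ on $P$;
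- $o(m)$ on $Z$, because $\Delta_Z(\mathbf x_{B_1})=0$ for every $B_1$;
- at least $KL(\Sigma_{i-1}-A\rho_i)-o(m)\ge-AKL-o(m)=-o(m)$ on $X\setminus Z$.

The final effect on $X\setminus Z$ is at least $M-o(m)$. ∎

**Lemma 9.** *Suppose that $X\neq\emptyset$ and $\mathrm{Slow}(B,P,P,X)=\emptyset$, and let $0<\varepsilon\le1$. From every state of $B$, some strategy produces with probability $1-2^{-\Omega(n)}$ a path in $B$ of length at most $2^{\varepsilon n}$ whose effect on each counter of $X$ is $2^{\Omega(n)}$. No prefix of this path decreases a counter of $P\cup X$ by more than $\varepsilon n$.*

*Proof.* Take $\mathbf x$ from $(*)$ with $\Delta(\mathbf x)\ge2$ on $X$. As $S=P$, the iterations of each $\mathbf x_{B_3}$ have effect $0$ on $P$.

Phase $i$ visits each $B_3$ and makes $\rho_i$ iterations there. By Chernoff bounds, there is a constant $A\ge1$ such that, with probability $1-e^{-\Omega(\rho_i)}$, these iterations have total length at most $A\rho_i$ and total effect at least $\rho_i$ on each counter of $X$. Put
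$$\rho_i=\big\lfloor(\varepsilon n/2+\Sigma_{i-1})/(uA)\big\rfloor,\qquad\Sigma_i=\rho_1+\dots+\rho_i,$$
and run $\lfloor\eta n\rfloor$ phases for a small $\eta>0$. Then $\rho_i=\Omega(n)$, and the final $\Sigma_i$ lies between $2^{\Omega(\eta n)}$ and $n2^{\eta n}$.

If $\eta$ is small enough, the following hold together with probability $1-2^{-\Omega(n)}$:

- all phases satisfy the two Chernoff bounds;
- every iteration has length at most $\varepsilon n/(2u)$;
- the $O(\eta n)$ connecting moves have total length at most $\varepsilon n/(2u)$.

The last two items bound the decrease on $P$. On $X$, the accumulated effect of the iterations during phase $i$ is at least $\Sigma_{i-1}-uA\rho_i\ge-\varepsilon n/2$, and the connecting moves cost at most $\varepsilon n/2$. The bounds on the final $\Sigma_i$ give the claimed length and effect. ∎

## 6 Non DAG-like VASS MDPs

### 6.1 Orders of Counters

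An *order* is an element of $0<1<2<\dots<\infty<\top$. Order $j$ will mean that $r$ transient steps allow degree $\Theta(r^j)$. Order $\infty$ will mean degree $2^{\Theta(r)}$, and $\top$ will mean a value exponential in $n$.

Given an SCC $G$ and *entry orders* $\omega(c)$ for $c\in D$, we compute *exit orders* $\omega'(c)$ in three steps.

**Step 1.** For a MEC $B$ and $D'\subseteq D$, define $\mathrm{Poly}(B,D')$ as follows. Start with $P=\emptyset$, add $\mathrm{Slow}(B,P,P,D'\setminus P)$ to $P$ until the set to be added is empty, and return $P$.

Now let $D^*=\{c\mid\omega(c)\ne\top\}$. While some MEC $B$ in $G$ has $\mathrm{Poly}(B,D^*)\ne D^*$, replace $D^*$ by $\mathrm{Poly}(B,D^*)$. The counters outside the final $D^*$ get exit order $\top$.

**Step 2.** Define $\mathrm{Core}(S,P,X)$ as follows. While some MEC $B$ in $G$ has $\mathrm{Slow}(B,S,P,X)\ne X$, replace $X$ by that set. Return the final $X$.

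Put $Y_{-1}=\emptyset$. For $j=0,1,\dots$, let $D_j=\{c\in D^*\mid\omega(c)\le j\}$. Start with $P=Y_{j-1}$, and add $\mathrm{Core}(Y_{j-1},P,D_j\setminus P)$ to $P$ until the set to be added is empty. Call the result $Y_j$. The counters of $Y_j\setminus Y_{j-1}$ get exit order $j$.

**Step 3.** Let $J_0$ be the largest finite entry order, or $0$ if there is none. Stop Step 2 at the first $J\ge J_0$ with $Y_J=Y_{J-1}$. The counters of $D^*\setminus Y_J$ get exit order $\infty$.

If $J>J_0$, then $\emptyset\ne Y_{J_0}\subsetneq\dots\subsetneq Y_{J-1}$. So the finite exit orders are at most $J_0+d$. If $G$ has no MEC, then $\omega'=\omega$.

Along a path in the DAG of SCCs, start with all orders $0$, and use the exit orders of each SCC as the entry orders of the next. Finite orders never exceed $wd$, so one path is processed in polynomial time. Let $\mathrm{ord}(c)$ be the largest final order of $c$ over all paths.

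### 6.2 Upper Bounds

Call a configuration *$(\omega,C,r)$-small* if each counter of finite order $j$ is at most $n^{Cr^j}$ and each counter of order $\infty$ is at most $n^{C^r}$.

**Lemma 10.** *For every $C\geq1$ there is $C'$ such that the following holds for each fixed $r\ge1$. From an $(\omega,C,r)$-small configuration in $G$, with probability $1-o(1)$, every configuration reached in $G$ before termination and with at most $r$ transient steps is $(\omega',C',r)$-small. The probability bound is uniform over configurations and strategies.*

*Proof.* This part of the computation has at most $r+1$ stays in MECs, separated by single steps.

First consider $D^*$. Every MEC $B$ in $G$ satisfies $\mathrm{Poly}(B,D^*)=D^*$. Suppose that the counters of $D^*$ are at most $m$ when a stay in $B$ begins, where $m\ge n$. Apply Lemma 6 to the sets added during the computation of $\mathrm{Poly}(B,D^*)$, in turn. Take $h=m$, and let $s=N$ be the bound already obtained for $P$. This shows that $D^*$ stays below $m^{O(1)}$ with probability $1-O(1/n)$. So each stay multiplies the degree by at most a constant, which gives the bound $n^{C'^r}$.

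For finite orders, use induction over the sets added in Step 2. Let $Z=\mathrm{Core}(S,P,D_j\setminus P)$, where $S=Y_{j-1}$. Then $\mathrm{Slow}(B,S,P,Z)=Z$ for every MEC $B$ in $G$, and $Z$ is initially bounded by $n^{Cr^j}$.

By induction, with probability $1-o(1)$, the counters of $P$ stay below $N=n^{O(r^j)}$. If $j\geq 1$, those of $S$ stay below $s=n^{O(r^{j-1})}$. If $j=0$, then $S=\emptyset$ and we take $s=1$.

Apply Lemma 6 with $h=\log n$ at the start of every stay. With probability $1-o(1)$, each stay and the following step turn a bound $m$ on $Z$ into $(hs)^{e_1}(m+N^{e_1})+u$. After $r+1$ stays the bound is
$$n^{o(1)}\,s^{e_1(r+1)}\big(n^{Cr^j}+N^{e_1}\big).$$
For large $n$ this is at most $n^{C'r^j}$, with $C'$ independent of $r$. ∎

### 6.3 Lower Bounds

Fix $0<\kappa<1$ such that every simple path can be followed with probability at least $\kappa$. A *profile* $\alpha$ assigns to each counter a real degree $\alpha(c)\ge1$ or the symbol $\top$, which exceeds all reals.

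We say that $\alpha$ is *attained in $G$ at cost $l$* if there are $p$, $\sigma$ and $\zeta>0$ with the following property. With probability at least $\kappa^l-o(1)$, the computation from $p\vec n$ reaches, without terminating, a configuration in $G$ where each counter $c$ is at least $\zeta n^{\alpha(c)}$, or at least $2^{\zeta n}$ if $\alpha(c)=\top$. Going on to any reachable state preserves the profile and adds $1$ to the cost.

Orders $\omega$ are *attainable in $G$* if, for all large $r$, some profile $\alpha$ is attained in $G$ at cost $O(r)$, where
$$\alpha(c)=\Omega(r^j)\ \text{ if }\omega(c)=j,\qquad\alpha(c)=2^{\Omega(r)}\ \text{ if }\omega(c)=\infty,\qquad\alpha(c)=\top\ \text{ if }\omega(c)=\top.$$

**Lemma 11.** *If $\omega$ is attainable in $G$, then so is $\omega'$.*

*Proof.* We raise the profile in several steps. No degree is ever lowered.

**Order $\top$.** Follow the replacements in Step 1. When $D^*$ is replaced by $P=\mathrm{Poly}(B,D^*)$, go to $B$ and apply Lemma 9 with $X=D^*\setminus P$ and $\varepsilon<\zeta/2$. The counters outside $D^*$ already have degree $\top$ and lose at most $u2^{\varepsilon n}$. All other counters lose at most $\varepsilon n$. So every counter keeps at least half its value throughout, and $X$ obtains degree $\top$. The total cost is $O(1)$.

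**Stages.** Fix $j\le J$, and put $S=Y_{j-1}$, $P=Y_j$ and $X=D_j\setminus Y_j$. The last call of Core at level $j$ returned $\emptyset$. Hence there are MECs $B^1,\dots,B^l$ in $G$, with $l\le|D|$, and sets
$$X=X^0\supsetneq\dots\supsetneq X^l=\emptyset,\qquad X^i=\mathrm{Slow}(B^i,S,P,X^{i-1}).$$

Suppose that $1\le\beta\le\gamma$ and that the current profile satisfies
$$\alpha\ge\beta\text{ on }P\setminus S,\qquad\alpha\ge\gamma\text{ on }X,\qquad\alpha>\gamma+\beta/10\text{ outside }D_j.\tag{3}$$
A *stage* visits $B^1,\dots,B^l$ in turn. In $B^i$ it applies Lemma 8 to $S,P,X^{i-1}$ with $\theta_i=\beta/(10i)$.

This application raises $X^{i-1}\setminus X^i$ to degree at least $\gamma+\theta_i$. Every counter outside $P\cup X^{i-1}$ has degree above $\gamma+\theta_i$, either by (3) or because $\theta_i<\theta_{i-1}$. So the length bound and the prefix bounds of Lemma 8 show that each counter loses at most an $o(1)$ fraction of its value at any time.

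Thus a stage has cost at most $|D|$, and it raises all of $X$ to degree at least $\gamma+\beta/(10|D|)$.

**Finite orders.** We show by induction on $j\le J$ that all counters outside $Y_{j-1}$ can be given degree $\Omega(r^j)$ at cost $O(r)$. For $j=0$ this holds because all degrees are at least $1$.

Assume it for $j$, and let $\beta=\Theta(r^j)$, $\beta\ge1$, be a lower bound on these degrees. The counters outside $D_j$ already have degree $\Omega(r^{j+1})$. Start with $\gamma=\beta$ and run $\lfloor\eta r\rfloor$ stages, increasing $\gamma$ by $\beta/(10|D|)$ each time. Throughout, $\gamma+\beta/10\le\beta(2+\eta r)$. So (3) holds if the constant $\eta$ is small and $r$ is large. Afterwards all counters outside $Y_j$ have degree $\Omega(r^{j+1})$.

**Order $\infty$.** At level $J$ we have $P=S$. The first condition of (3) is then empty, so we may take $\beta=\gamma$. Each stage now multiplies $\gamma$ by $1+1/(10|D|)$. The counters outside $D_J$ have degree $2^{\Omega(r)}$ or $\top$, because $J\ge J_0$. Starting with $\gamma=1$, we can therefore run $\lfloor\eta r\rfloor$ stages for a small $\eta$. All counters outside $Y_J$ then have degree at least $2^{\Omega(r)}$. ∎

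### 6.4 Proof of Theorem 2

**Classification.** Apply Lemma 10 whenever a computation enters an SCC, using the orders of the path of SCCs followed so far. There are finitely many paths. Together with (1), this gives a constant $C$ such that, for all $r\ge1$,
$$\tau^+(Cr^j)\le Ce^{-r/C}\ \text{ if }\mathrm{ord}(c)=j,\qquad \tau^+(C^r)\le Ce^{-r/C}\ \text{ if }\mathrm{ord}(c)=\infty.$$
If $\mathrm{ord}(c)=0$, letting $r\to\infty$ gives $\tau^+(C)=0$, which is case 1.

The all-zero orders are attainable in every SCC, by starting there. Apply Lemma 11 along a path that realizes $\mathrm{ord}(c)$. For some $\varepsilon>0$ and all large $r$,
$$\tau^-(\varepsilon r^j)\ge e^{-r/\varepsilon}\ \text{ if }\mathrm{ord}(c)=j\geq1,\qquad \tau^-(2^{\varepsilon r})\ge e^{-r/\varepsilon}\ \text{ if }\mathrm{ord}(c)=\infty.$$
Both tails are non-increasing, so we obtain cases 2 and 3. If $\mathrm{ord}(c)=\top$, one fixed large $r$ gives case 4.

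In case 4 the tails do not tend to zero, so the four cases are mutually exclusive. The order is computable by enumerating the paths.

**Termination complexity.** Run the procedure of Section 6.1 once on each SCC, with all entry orders $0$. Let $\omega^*$ be the largest exit order of any counter in any SCC. This takes polynomial time. We show that $\omega^*$ determines the case of $\mathcal L$. Since $\mathcal C[c]\le n+u\mathcal L$, lower bounds for any counter carry over to $\mathcal L$.

If $\omega^*=\top$, some MEC $B$ has $\mathrm{Poly}(B,D)\ne D$. Start in $B$ and apply Lemma 9 with $P\cup X=D$ and $\varepsilon=1$. This gives case 4 with probability $1-2^{-\Omega(n)}$.

Otherwise Step 1 removes no counter on any path, so case 4 is excluded. There are three possibilities.

- If $\omega^*=0$, all orders remain $0$ on all paths, and case 1 holds.
- If $\omega^*=\infty$, the lower bound excludes cases 1 and 2, so case 3 holds.
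- If $1\le\omega^*<\infty$, the lower bound excludes case 1. Apply Lemma 10 with zero entry orders, replacing $n$ by a bound on all counters at entry. It shows that each SCC multiplies the largest degree by $O(r^{\omega^*})$. So the degree after at most $r$ transient steps is $r^{O(1)}$, and (1) gives $\tau^+(k)\le\exp(-k^{\Omega(1)})$. This excludes case 3, so case 2 holds. ∎

## 7 Examples and Hardness

*Proof of Theorem 3.* A path of SCCs certifies $\mathrm{ord}(c)\ge j_0$ in polynomial time. With Theorem 2, this gives both membership claims.

For the remaining claims we use two non-probabilistic gadgets.

- A *transfer* has one state and one loop, which decrements some source counters and increments some target counters. It raises the degree of each target to the smallest degree of a source, if that is larger.
- A *product* of $a$ and $b$ into $t$ has two states, with loops $(-a,+a',+t)$ and $(+a,-a')$, where $a'$ is private. The transition from the first state to the second decrements $b$, and the reverse transition has no effect. The sum $a+a'$ is invariant, and $t$ gains at most $(a+a')(b+1)$. The gadget raises the degree of $t$ to $\deg a+\deg b$, if that is larger.

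For a fixed sequence of gadgets, these rules bound all computations up to constant factors, and the largest degree also bounds the running time. A strategy achieves the rules while keeping half of each source counter, and half of $a$ and $b$, in every gadget. We write $x:=xy$ for a product of $x$ and $y$ into a private $t$, followed by a transfer from $t$ to $x$.

A *random loop* is a cycle of gadgets. Each gadget is followed by a fair coin, which either continues the cycle or leaves it for good. At least $r$ passes occur with probability $2^{-\Omega(r)}$, and exactly $r$ passes can be made with probability $2^{-O(r)}$. Each construction below ends in a state whose only transition decrements all counters.

The random loop $x_1:=x_1x_0;\ \dots;\ x_j:=x_jx_{j-1}$ reaches degree $\Theta(r^j)$ in $r$ passes. So $\mathcal L$ is in case 2 with this $j$. The random loop consisting of a transfer from $x$ to $y$ followed by $x:=xy$ doubles the degree in each pass, which gives case 3.

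Given a CNF formula, compose the following parts in sequence.

1. The random loop $x:=xx_0$.
2. For each variable, a non-deterministic choice of a truth value, followed by a transfer from $x$ to the counters of all clauses satisfied by that value.
3. A transfer from all clause counters to $y$.
4. The random loop $z_1:=z_1y;\ z_2:=z_2z_1;\ \dots$, ending with the assignment to $z_{j_0-1}$.

If the formula is satisfiable, $r$ passes through each loop allow $y$ to reach degree $\Theta(r)$ and $z_{j_0-1}$ to reach degree $\Theta(r^{j_0})$. Otherwise, every computation has a clause counter that is never incremented. Then $y\le2n$, and the largest degree is $\Theta(r^{j_0-1})$.

So $\mathcal L$ is in case 2, with $j=j_0$ if the formula is satisfiable and $j=j_0-1$ if it is not. Moreover, $\mathcal C[y]$ is in case 1 iff the formula is unsatisfiable. ∎

## 8 Conclusion

For every VASS MDP, one can decide in polynomial time whether termination time has a polynomial upper asymptotic estimate. If it has none and the exponential case does not hold, the degree needed for failure probability $\delta$ grows as an integer power of $\log(1/\delta)$ or as $\delta^{-\Theta(1)}$.

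We have not determined the constants hidden in cases 2 and 3. In particular, we do not know whether $\log\tau^+(k)/\log k$ always converges in case 3. Our bounds also let $n$ tend to infinity before $k$, and it would be useful to have matching bounds when the two grow together.

## A Full Proofs

### A.1 Proof of Lemma 5

Start with $R'=R$ and apply the following rules as long as possible, giving priority to the first.

1. Delete a transition that lies in no MEC of $R'$.
2. Delete a transition $t$ of a MEC $B$ of $R'$ if some potential $\varphi$ over $W$ has non-positive drift on $B$ and $\varphi(t)\ne0$.

The second rule is tested by two linear programs, with $\varphi(t)=1$ and $\varphi(t)=-1$. Neither rule deletes a transition of a $W$-balanced EC contained in $R$. At the end, $R'$ is a union of $W$-balanced MECs. So the result is $\mathrm{Bal}_W(R)$.

Consider one deletion of $t$ from $R'$. We claim that, while a computation stays in $R'$ and keeps $W$ in $[0,N]$, it uses $t$ only $O(N^2)$ times in expectation. For the first rule this follows from (1).

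For the second rule, $R'$ is the union of its MECs, so we may assume that the computation stays in $B$. Stop it when it is about to leave $B$, or when a counter of $W$ has left $[0,N]$. Up to that time, $|\varphi|\le b$ for some $b=O(N)$. Thus $V=b-\varphi$ is a submartingale with values in $[0,2b]$, and
$$\mathbb E[V_{i+1}^2-V_i^2]\ge\mathbb E[(V_{i+1}-V_i)^2].$$
Summing over $i$ bounds the expected number of uses of $t$ by $4b^2/\varphi(t)^2$. This proves the claim.

Now consider the computation in the statement. Let $E_i$ be the expected number of uses of the first $i$ deleted transitions. These uses cut the computation into segments, and the claim for the next deletion applies at the start of each segment. Hence $E_{i+1}\le E_i+O(N^2)(1+E_i)$. There are at most $|T|$ deletions, so the lemma follows. ∎

### A.2 Proof of Lemma 7

In this proof all paths and multi-components lie in $B$. Let $V\subseteq\mathbb R^W$ be the linear span of the effects on $W$ of closed walks.

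**Effects of multi-components.** The vectors $\Delta_W(\mathbf x)$ form a polyhedral cone in $V$. Suppose that it is not all of $V$. Then some non-zero $\lambda\in V$ satisfies $\lambda\cdot\Delta_W(\mathbf x)\le0$ for all $\mathbf x$. By Farkas' lemma, some potential $\mathbf b(q)+\lambda\cdot\mathbf v$ has non-positive drift on $B$. As $B$ is balanced, no transition changes this potential. So $\lambda$ is orthogonal to $V$, a contradiction.

Hence the cone equals $V$. Take a multi-component with support $B$ and add one with the opposite effect on $W$. This gives a multi-component $\mathbf x_0$ with support $B$ and $\Delta_W(\mathbf x_0)=0$. The constraints are rational, so we may take $\mathbf x_0$ integral. Adding $\mathbf x_0$ shows that every vector of $V$ is the effect on $W$ of a multi-component with support $B$.

**Part (a).** Extend the path to a closed walk. Subtract its vector of transition counts from a large multiple of $\mathbf x_0$. The result is a positive integral circulation on $B$. An Euler tour of it is the required further extension.

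**Returning to zero.** We prove the following claim for every state $p$ of $B$, by a drift argument in the style of [7]. There are constants $\theta,C>0$ such that every path from $p$, with effect $\mathbf w_0$ on $W$, can almost surely be extended to a closed walk with effect $0$ on $W$, and the number $\ell$ of added steps satisfies
$$\mathbb E[e^{\theta\ell}]\le e^{C(1+|\mathbf w_0|)}.\tag{4}$$

Given a multi-component $\mathbf x$ with support $B$, choose transitions in proportion to $\mathbf x$. This gives an irreducible finite Markov chain whose stationary transition frequencies are proportional to $\mathbf x$. Its *excursion* from $p$ until the first return to $p$ is a move, with expected transition counts equal to a positive multiple of $\mathbf x$.

Fix an orthonormal basis of $V$. For each basis vector and for its negative, fix an excursion whose expected effect on $W$ is a positive multiple of that vector. There is then a constant $\delta>0$ such that, for every non-zero $\mathbf w\in V$, the effect $\xi$ on $W$ of one of these excursions satisfies $\mathbb E[\xi]\cdot\mathbf w\le-2\delta|\mathbf w|$. Since
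$$|\mathbf w+\xi|\le|\mathbf w|+\frac{\xi\cdot\mathbf w}{|\mathbf w|}+\frac{|\xi|^2}{2|\mathbf w|},$$
there is a constant $b$ such that $\mathbb E|\mathbf w+\xi|\le|\mathbf w|-\delta$ whenever $|\mathbf w|>b$.

The strategy first returns to $p$ by uniformly random choices. It then repeats the following while the accumulated effect $\mathbf w$ on $W$ is non-zero.

- If $|\mathbf w|>b$, make the excursion just described.
- If $|\mathbf w|\le b$, try to follow a fixed closed walk with effect $-\mathbf w$ on $W$, which exists by (a). If chance departs from it, return to $p$ by uniformly random choices.

Only finitely many different moves are used. Put $U(0)=0$ and $U(\mathbf w)=A+|\mathbf w|$ for $\mathbf w\ne0$. Moves of the second kind succeed with probability bounded away from zero. So for a large constant $A$, every move decreases $U$ by at least $\delta$ in expectation.

A move of length $l$ changes $U$ by an amount $\Delta U$ with $|\Delta U|\le A+ul$. For a small $\eta>0$, the variables $\Delta U+\eta l$ therefore have mean at most $-\delta/2$ and uniformly exponential tails. By Taylor expansion, $\mathbb E[e^{\vartheta(\Delta U+\eta l)}]\le1$ for all sufficiently small $\vartheta>0$, uniformly in $\mathbf w$.

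Thus $\exp(\vartheta(U+\eta\cdot\text{time}))$, observed between moves, is a supermartingale. The time $\ell'$ to reach $0$ from $\mathbf w$ satisfies $\mathbb E[e^{\vartheta\eta\ell'}]\le e^{\vartheta U(\mathbf w)}$. If the initial return to $p$ has length $l_0$, it leaves $|\mathbf w|\le|\mathbf w_0|+ul_0$. Since $l_0$ has an exponential moment, (4) follows for small $\vartheta$.

**Part (b).** Let $\pi$ lead from $q$ to $q'$. By (a), some path $\pi'$ from $q'$ to $q$ has the opposite effect on $W$. Apply the claim at $q'$ to $\pi'$. The added steps form the required move.

**Part (c).** Let $\mathcal K$ be the cone of multi-components with effect $0$ on $W$. Let $\mathcal M$ be the set of vectors of expected transition counts of moves from $p$ to $p$ that almost surely have effect $0$ on $W$.

We have $\mathcal M\subseteq\mathcal K$. Indeed, these moves produce closed walks, and each step from a probabilistic state is drawn according to $\Pr$. Moves can be concatenated, and a move can be skipped with any chosen probability. So $\mathcal M$ is a convex cone.

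Let $\mathbf x\in\mathcal K$ have support $B$, and make $L$ excursions for $\mathbf x$. Their effects on $W$ are independent, centred and of finite variance, so their sum has expected norm $O(\sqrt L)$. Cancel it using the claim. By (4) and Jensen's inequality, this takes $O(\sqrt L)$ steps in expectation, and for fixed $L$ the total length has an exponential moment.

Hence $\mathcal M$ contains a vector $La\mathbf x+O(\sqrt L)$, where $a>0$ does not depend on $L$. It follows that $\mathbf x$ lies in the closure of $\mathcal M$.

The elements of $\mathcal K$ with support $B$ are dense in $\mathcal K$ and belong to its relative interior. So the closure of $\mathcal M$ is $\mathcal K$. A convex set in finite dimension contains the relative interior of its closure. Therefore every such $\mathbf x$ belongs to $\mathcal M$, and the corresponding move has expected effect $\Delta(\mathbf x)$. ∎
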